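# Never Going Uphill: The Cost of Monotone Non-Convex Optimization with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a stochastic gradient method *monotone* if, with probability $1-\delta$, the objective never increases from one sampled point to the next. We ask how many samples such a method needs to find an $\epsilon$-critical point when the noise has only a bounded $p$th moment. For second-order smooth losses and every $p\in(1,2)$, the answer is $\Theta\big(\epsilon^{-\frac{5p-3}{2p-2}}\log\frac1{\epsilon\delta}\big)$. This improves on known monotone methods by a factor of $\epsilon^{-1/2}$. For $p=2$ we improve $\epsilon^{-4}$ to $\epsilon^{-3.5-o(1)}$, which is the optimal exponent. For losses that are only smooth, the answer is $\Theta\big(\epsilon^{-\frac{3p-2}{p-1}}\log\frac1{\epsilon\delta}\big)$ for all $p\in(1,2]$. The upper bounds are dimension-free, and the lower bounds hold in the plane. We also prove that every monotone method must "warm up", even on a linear slope.

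## 1 Monotone Descent and Heavy Tails

Suppose that we want a point with $\|\nabla F(w)\|\le\epsilon$, and that our unbiased estimates of $\nabla F$ have only a bounded $p$th moment for some $p\in(1,2]$. Cutkosky and Mehta [6] showed that clipped, normalized SGD with momentum finds one with high probability from $\tilde O(\epsilon^{-\frac{3p-2}{p-1}})$ samples. They also found that, after a burn-in, *every step* lowers the objective until a critical point is reached. The method samples gradients at its iterates. So if it is held still during the burn-in and stopped once the momentum is small, each model it evaluates is at least as good as the one before. This matters when evaluating a model means deploying it, and it is the requirement imposed on safe policy gradient methods [13].

When the Hessian is Lipschitz, [6] obtains the better rate $\tilde O(\epsilon^{-\frac{5p-3}{2p-2}})$ by gradient transport [5], together with a similar descent theorem. However, that theorem concerns iterates that are never evaluated. The gradients are sampled at extrapolated points a distance of about $\sqrt\epsilon$ away, and the objective at those points need not decrease. Later heavy-tailed methods with this rate also extrapolate [9, 15], and the analysis of plain SGD in [7] only gives descent over blocks of steps. This raises a question: *must a method go uphill in order to benefit from second-order smoothness?* We give three results.

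First, it need not. We construct a monotone method that attains the faster rate for every $p<2$, and attains it up to a subpolynomial factor for $p=2$. To our knowledge, no earlier monotone method improves on the exponent $\frac{3p-2}{p-1}$. The idea is to keep in reserve a segment along which $F$ is known to decrease. We explore while sliding down this segment, so that the guaranteed decrease cancels any increase caused by exploring. The difficulty is to find the next segment before the current one is used up.

Second, we prove lower bounds that match down to the logarithm, except in the second-order smooth case with $p=2$. Without monotonicity, both rates can be attained with constant probability and no logarithmic factor [11, 15, 16]. Thus the $\log(T/\delta)$ in [6], which enters through a union bound, cannot be removed entirely by any method that descends at every sample.

Third, [6] proposes burn-in as an explanation for learning rate warm-up. We show that some form of warm-up is forced on all monotone methods. On average, each doubling of the distance from the starting point costs as much as a new gradient estimate.

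Several ingredients come from elsewhere. Gradient differences serve as Hessian-vector products in [1]. Running a convex method until it exposes negative curvature is the approach of [3]. Our linear solver combines accelerated proximal steps [8], recursive preconditioning [14], and averaging of undamped momentum iterates [12]. The lower bounds use rarely informative oracles [2, 16], and objectives that agree up to a hidden turning point, as in bandits with monotone *arm* sequences [4].

**Paper Organization:** Section 1.1 fixes the model. Section 2 gives the algorithm and its analysis, and Section 3 gives the lower bounds. The linear solver is in Appendix A.

### 1.1 Setup and assumptions

We work in $\mathbb R^d$ with the Euclidean norm. The objective satisfies $F(0)-\inf F\le\Delta$, its gradient is $L$-Lipschitz, and its Hessian is $\rho$-Lipschitz. The value $\rho=\infty$ means that there is no second-order assumption. A query at $w$ draws a fresh sample $z$ and returns a vector $\tilde\nabla F(w,z)$ with
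$$\mathbb E\,\tilde\nabla F(w,z)=\nabla F(w),\qquad \mathbb E\|\tilde\nabla F(w,z)-\nabla F(w)\|^p\le G^p .$$

A method with budget $T$ may be randomized and may know all these constants. It queries $w_1=0,w_2,\dots,w_\tau$ adaptively, where $\tau\le T$, and outputs $w_{\tau+1}$. It is **$(\epsilon,\delta)$-monotone** if on every instance, with probability at least $1-\delta$,
$$F(w_1)\ge F(w_2)\ge\dots\ge F(w_{\tau+1})\quad\text{and}\quad\|\nabla F(w_{\tau+1})\|\le\epsilon .$$
Let $T^\star$ be the smallest budget of such a method. Put
$$q=\frac p{p-1},\quad N=1+\Big(\frac G\epsilon\Big)^q,\quad K=\min\Big\{\frac{\Delta L}{\epsilon^2},\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big\},\quad\kappa=\max\Big\{1,\frac L{\sqrt{\rho\epsilon}}\Big\}.$$
We assume $K\ge2$ and $\delta\le1/100$. In the formal statements, implicit constants depend only on $p$.

Our algorithms use the oracle only through the following standard fact (see [10] or Appendix B).

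**Lemma 1.** *From $O\big((1+(G/s)^q)\log(1/\delta')\big)$ queries at a single point $w$, where $\delta'\le 1/2$, one can compute a vector that is within $s$ of $\nabla F(w)$ with probability at least $1-\delta'$.*

We call this a *measurement of accuracy $s$*. It immediately gives the familiar mini-batch baseline.

**Proposition 2.** $T^\star=O\big(\kappa KN\log(\kappa K/\delta)\big)$.

*Proof.* Measure the gradient with accuracy $\epsilon/4$, and stop if the result has norm at most $3\epsilon/4$. Otherwise move a distance $\epsilon/(2L)$ against it, which lowers $F$ by at least $\epsilon^2/(8L)$. There are at most $8\Delta L/\epsilon^2=8\kappa K$ moves, and a union bound finishes the proof. ∎

## 2 Second-Order Smooth Losses

In this section we remove the leading factor $\kappa$ from Proposition 2.

**Theorem 3.** *Let $\kappa>1$. If $p<2$, then*
$$T^\star=O\Big((K+\log\kappa)(N+\kappa)\log\frac{\kappa K}\delta\Big).$$
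*If $p=2$, the same bound holds with an extra factor $\exp\big(O\big(\sqrt{\log(3\kappa)\log\log(3\kappa)}\big)\big)$.*

As $\epsilon\to0$ with the other constants fixed, $\kappa$ is of order $\epsilon^{-1/2}$, which is smaller than both $K$ and $N$. The first bound is then $O(KN\log(K/\delta))$.

The algorithm has one integer parameter $k$. We always take $k$ larger than a suitable absolute constant, and use this without comment in numerical inequalities. Set
$$m=k^{-4},\quad \mu=\frac m4,\quad\alpha=k^{-5},\quad n=\lceil\log_2(2/\alpha)\rceil,\quad\nu=k^{-11}\epsilon,\quad\bar R=k^{-10}\sqrt{\epsilon/\rho}.$$

A **ramp** is a tuple $(x,e,\Gamma,R)$ with $\|e\|=1$, $\Gamma\ge\epsilon$ and $0<R\le\bar R$, such that
$$\|\nabla F(x+te)\|\le\Gamma\quad\text{and}\quad\langle\nabla F(x+te),e\rangle\le-\mu\Gamma\qquad\text{for all }t\in[0,R].$$
It is *full* if $R=\bar R$. Given a ramp, write
$$x_+=x+Re,\qquad g=\nabla F(x_+),\qquad H=\nabla^2F(x_+),\qquad\gamma=\frac\Gamma{64R}.$$
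Second-order smoothness gives
$$\|\nabla F(x_++u)-g-Hu\|\le\tfrac\rho2\|u\|^2\le\nu\qquad\text{whenever }\|u\|\le1024\bar R/m.\tag{1}$$

Until the final union bound, we assume that every measurement has its stated accuracy. The first step is to show that a ramp can pay for Hessian-vector products.

**Lemma 4.** *Given a ramp, two opening measurements of accuracy $\nu$, the first at $x$, produce $\hat g$ with $\|\hat g-g\|\le6\nu$. After them, one can implement an operation $\mathrm{Probe}(y,\beta,s)$, for $\|Hy\|\le\beta$ and $s\ge8\nu$, using one measurement of accuracy $s/8$. Define its* price *to be $(2\Gamma+\beta)\|y\|$. For any adaptive sequence of probes of total price at most $\mu\Gamma R/16$:*

1. *each probe returns a vector within $s$ of $Hy$;*
2. *the values of $F$ at the measured points are non-increasing, and all are at least $F(x_+)+\mu\Gamma R/4$.*

*Proof.* Measure at $x$ and then at $P_0=x+Re/2$. Let $\hat g(t)$ be the affine function that takes these two values at $t=0$ and $t=R/2$. For $t\in[0,R]$, the absolute values of the interpolation weights sum to at most $3$. So (1) gives
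$$\|\hat g(t)-g-(t-R)He\|\le6\nu .$$
Set $\hat g=\hat g(R)$.

Let the $i$th probe have vector $y_i$ and price $a_i$. With $a_0=0$ and $t_0=R/2$, define
$$t_i=t_{i-1}+\frac{a_{i-1}+a_i}{\mu\Gamma},\qquad P_i=x+t_ie+y_i.$$
The probe measures the gradient at $P_i$ and subtracts $\hat g(t_i)$. The bound on the total price gives $t_i\le5R/8$ and $\|y_i\|\le R$, so (1) applies. The error is at most $s/8+\nu+6\nu\le s$.

By (1), the gradient on the segment from $x+t_ie$ to $P_i$ has norm at most $\Gamma+\|Hy_i\|+2\nu$. Hence $|F(P_i)-F(x+t_ie)|\le a_i$, and
$$F(P_i)\le F(x+t_ie)+a_i\le F(x+t_{i-1}e)-a_{i-1}\le F(P_{i-1}).$$
Finally, $F(P_0)\le F(x)$, and $F(P_i)\ge F(x_+)+\frac38\mu\Gamma R-a_i\ge F(x_+)+\frac14\mu\Gamma R$. ∎

Since $H$ may be indefinite, we also need a curvature test, which uses no samples. The call $\mathrm{Test}(y,h,\beta)$ requires
$$\|h-Hy\|\le m\beta,\qquad\|Hy\|\le\beta,\qquad\gamma\|y\|\le\beta.\tag{2}$$
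If $\langle h,y\rangle<-2m\beta\|y\|$, it returns the **certificate** $(v,\lambda)=(y/\|y\|,\ \beta/\|y\|)$, which satisfies
$$\lambda\ge\gamma,\qquad\|Hv\|\le\lambda,\qquad\langle v,Hv\rangle\le-m\lambda.\tag{3}$$
Otherwise the test *passes*, and we know that
$$\langle y,Hy\rangle\ge-3m\beta\|y\|.\tag{4}$$

The next lemma, proved in Appendix A, solves a regularized linear system at both a low price and a low sample cost. Define
$$\Lambda=\sum_{0\le j\le\frac{\log\kappa}{2\log k}}\Big(8kn\,(16n/k)^{q/2}\Big)^j .$$

**Lemma 5.** *Let $b\in\mathbb R^d$ and $\alpha\epsilon/2\le s\le\Gamma$. There is a procedure $\mathrm{Solve}(b,s)$, using only probes and tests, that returns either a certificate or a vector $y$ with*
$$\|(H+\gamma I)y-b\|\le\alpha\|b\|,\qquad\gamma\|y\|\le6\|b\|,$$
*provided that its probes have their stated accuracies. It makes at most $2nL/(\alpha\gamma)$ probes, of total price at most $384nsR$. Their accuracies $\sigma_1,\sigma_2,\dots$ are all at least $8\nu$ and satisfy $\sum_i\sigma_i^{-q}\le k^{O(1)}\Lambda s^{-q}$.*

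Here is the intuition. A large probe has a high price, while a small probe needs many samples to be seen through the noise. Directions of low curvature can be probed cheaply, so the solver treats each scale of curvature separately. Its $j$th level works at curvature about $k^{2j}\gamma$ and, because it is accelerated, needs only about $k^j$ probes. The ramp can pay for each of them to change the gradient by about $k^{j/2}s$. The sample cost of level $j$ therefore scales like $k^{j(1-q/2)}$, which is summable when $p<2$.

Algorithm 1 turns one ramp into the next. Within an epoch, the points $x_++u_i$ are computed but never queried.

> **Algorithm 1: One Epoch of Ramp Descent**
>
> **Input:** a ramp $(x,e,\Gamma,R)$. Make the opening measurements and set $u_0=0$.
>
> **For** stages $i=0,1,\dots$, with $\Gamma_i=2^{-i}\Gamma$ and $\theta_i=\alpha\sqrt{\epsilon/\Gamma_i}$:
>
> 1. If $\Gamma_i\le\epsilon/2$, **output** $x_++u_i$.
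> 2. Set $\hat r_i=\hat g+\theta_i^{-1}\,\mathrm{Probe}(\theta_iu_i,\ 2\theta_i\Gamma,\ \alpha\theta_i\Gamma_i/2)$.
> 3. Set $y_i=\mathrm{Solve}(-\hat r_i,\theta_i\Gamma_i)$ and run $\mathrm{Test}(y_i,-\hat r_i-\gamma y_i,8\Gamma_i)$.
> 4. If $\gamma\|y_i\|>\Gamma_i/4$, **return** the ramp $\big(x_++u_i,\ y_i/\|y_i\|,\ 8\Gamma_i,\ \min\{\bar R,\Gamma_i/(4\gamma)\}\big)$.
> 5. Set $u_{i+1}=u_i+y_i$.
>
> If any test produces a certificate $(v,\lambda)$, immediately **return** the ramp $(x_++\ell v,\ v,\ 3\lambda\ell,\ \bar R)$, where $\ell=512\bar R/m$.

**Lemma 6.** *The probes of Algorithm 1 have total price at most $\mu\Gamma R/16$. The algorithm either outputs an $\epsilon$-critical point $x'$, or returns a ramp $(x',e',\Gamma',R')$ that is full or satisfies $\Gamma'/R'=\Gamma/(2R)$. In all cases,*
$$F(x')\le F(x_+)+\tfrac14\mu\Gamma R\le F(x)-\tfrac34\mu\Gamma R.\tag{5}$$

*Proof.* Let $r_i=g+Hu_i$. We show by induction that at the start of stage $i$,
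$$\|r_i\|\le\Gamma_i,\qquad\|u_i\|\le\sum_{j<i}\frac{\Gamma_j}{4\gamma}\le32R.\tag{6}$$
This is clear for $i=0$. Suppose that it holds up to stage $i$ and that $\Gamma_i>\epsilon/2$.

*The probes are affordable.* We have $\|Hu_i\|\le2\Gamma$ and $\theta_i\Gamma_i=\alpha\sqrt{\epsilon\Gamma_i}\in[\alpha\epsilon/2,\Gamma]$, so the calls to Probe and Solve are legal. Their prices are at most $128\theta_i\Gamma R$ and $384n\theta_i\Gamma R$. Summing a geometric series over the stages with $\Gamma_i>\epsilon/2$ gives $\sum_i\theta_i\le5\alpha$. The total price through stage $i$ is thus at most $2560n\alpha\Gamma R\le\mu\Gamma R/16$, and Lemma 4 applies to each probe in turn.

*The induction step.* We have $\|\hat r_i-r_i\|\le6\nu+\alpha\Gamma_i/2\le\alpha\Gamma_i$. If Solve returns a vector, Lemma 5 gives
$$\|r_i+Hy_i+\gamma y_i\|\le3\alpha\Gamma_i,\qquad\gamma\|y_i\|\le6(1+\alpha)\Gamma_i.\tag{7}$$
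It also shows that (2) holds in step 3. If that test passes, then
$$\langle y_i,Hy_i\rangle\ge-24m\Gamma_i\|y_i\|.\tag{8}$$
If we reach step 5, then $\gamma\|y_i\|\le\Gamma_i/4$, and (7) gives (6) for $i+1$.

*The value at $x_++u_i$.* Let $Q(u)=\langle g,u\rangle+\frac12\langle u,Hu\rangle$. For each completed stage $j$, (7) and (8) give
$$Q(u_{j+1})-Q(u_j)=\langle r_{j+1},y_j\rangle-\tfrac12\langle y_j,Hy_j\rangle\le-\gamma\|y_j\|^2+15m\Gamma_j\|y_j\|\le\frac{(15m\Gamma_j)^2}{4\gamma}.$$
Summing and using (1),
$$F(x_++u_i)-F(x_+)\le4800m^2\Gamma R+32\nu R\le\tfrac14\mu\Gamma R.$$
Since $F(x_+)\le F(x)-\mu\Gamma R$, this proves (5) for exits at steps 1 and 4. At step 1, the gradient norm is at most $\epsilon/2+\nu\le\epsilon$.

*Exit at step 4.* Let $e'=y_i/\|y_i\|$ and $t\in[0,1]$. Then $\|u_i+ty_i\|\le480R$, so the gradient at $x_++u_i+ty_i$ is within $\nu$ of $r_i+tHy_i$. By (6), (7) and convexity of the norm, $\|r_i+tHy_i\|\le7\Gamma_i$. Moreover,
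$$\langle r_i+tHy_i,e'\rangle=\langle r_i+Hy_i,e'\rangle-(1-t)\langle Hy_i,e'\rangle\le\big(-\tfrac14+3\alpha+24m\big)\Gamma_i .$$
So the true gradient has norm at most $8\Gamma_i$, and its slope along $e'$ is at most $-\Gamma_i/8\le-8\mu\Gamma_i$. As $R'\le\|y_i\|$ and $8\Gamma_i\ge\epsilon$, the returned tuple is a ramp. If it is not full, then $\Gamma'/R'=32\gamma=\Gamma/(2R)$.

*Exit with a certificate.* By (3), $m\lambda\ell\ge512\gamma\bar R\ge8\Gamma$. For $0\le t\le2\ell$, (1) and (3) give
$$\|\nabla F(x_++tv)\|\le2\Gamma+\lambda t\le3\lambda\ell,\qquad\langle\nabla F(x_++tv),v\rangle\le2\Gamma-m\lambda t.$$
Integrating the second bound over $[0,\ell]$ shows that $F(x')\le F(x_+)$. For $t\ge\ell$, the slope is at most $-\frac34m\lambda\ell=-\mu\Gamma'$. Since $\bar R\le\ell$ and $\Gamma'\ge\Gamma$, the returned tuple is a full ramp. ∎

*Proof of Theorem 3.* Measure $\nabla F(0)$ with accuracy $\epsilon/8$, obtaining $\hat g_0$. If $\|\hat g_0\|\le7\epsilon/8$, output $0$. Otherwise put
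$$e=-\hat g_0/\|\hat g_0\|,\qquad \Gamma=2\|\hat g_0\|,\qquad R=\min\{\bar R,\Gamma/(8L)\}.$$
On the segment from $0$ to $Re$, the gradient stays within $\Gamma/4$ of $\hat g_0$, so $(0,e,\Gamma,R)$ is a ramp. Now repeat Algorithm 1. By Lemma 4 and (5), $F$ is non-increasing along all the queries and the output.

*Counting epochs.* Split the ramps into consecutive runs, each beginning with the initial ramp or a full ramp and containing no other full ramp. Within a run, the quantity $\Gamma\bar R/(\epsilon R)$ halves at each epoch. It is always at least $\Gamma/\epsilon\ge1$. An epoch has at most $2+\log_2(\Gamma/\epsilon)$ stages that get past step 1, and we count only those. So a run in which the quantity starts at $X$ has at most $1+\log_2X$ epochs and $(2+\log_2X)^2$ stages. Both counts are $O(X)$.

If a run starts with a full ramp, then $X=\Gamma/\epsilon$. By (5), these values of $X$ sum to at most $4\Delta/(3\mu\epsilon\bar R)=k^{O(1)}K$. If the initial ramp is not full, its run has $X=8L\bar R/\epsilon\le\kappa$. In total there are at most $k^{O(1)}K+\log_2\kappa$ epochs and $k^{O(1)}K+O(\kappa)$ stages.

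*Counting samples.* An epoch has at most $2\Gamma/\epsilon$ stages, and $(2\Gamma/\epsilon)(L/\gamma)=128LR/\epsilon\le\kappa$. By Lemma 5, its calls to Solve make at most $k^{O(1)}\kappa$ probes. So the total number of measurements is at most some $M=k^{O(1)}(K+\log\kappa)\kappa$.

Within one epoch, the sum of $(G/\text{accuracy})^q$ over all measurements is at most
$$2(G/\nu)^q+k^{O(1)}\Lambda\sum_{i:\,\Gamma_i>\epsilon/2}\big(G/\sqrt{\epsilon\Gamma_i}\big)^q\le k^{O(1)}\Lambda N.$$
Apply Lemma 1 with $\delta'=\delta/M$. With probability at least $1-\delta$, every measurement is accurate, and the number of samples is at most
$$k^{O(1)}(K+\log\kappa)(\Lambda N+\kappa)\log(\kappa K/\delta).$$
We abort the method if it would exceed this budget.

*Choosing $k$.* Recall that $n=O(\log k)$. If $p<2$, then $q>2$, so some constant $k=k(p)$ makes $8kn(16n/k)^{q/2}\le\frac12$. Then $\Lambda\le2$. If $p=2$, the ratio of the series is $128n^2$, and
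$$k^{O(1)}\Lambda\le\exp\Big(O\Big(\log k+\frac{\log\kappa\,\log\log k}{\log k}\Big)\Big).$$
Take $\log k$ of order $\sqrt{\log(3\kappa)\log\log(3\kappa)}$. ∎

## 3 Lower Bounds and Warm-Up

The two results of this section apply to all randomized monotone methods, and they allow $\rho=\infty$. Below, $C$ is a sufficiently large absolute constant.

**Theorem 7.** *If $d\ge2$, $K\ge C$ and $G\ge C\epsilon$, then $T^\star=\Omega\big(KN\log(K/\delta)\big)$. This remains true if instances must also satisfy $\mathbb E\|\tilde\nabla F(w,z)\|^p\le G^p$, as in [6].*

Together with Proposition 2 and Theorem 3, this determines the complexity.

**Corollary 8.** *Under the assumptions of Theorem 7, suppose that either $\kappa=1$, or $p<2$ and $\kappa\le\min\{K,N\}$. Then*
$$T^\star=\Theta\big(KN\log(K/\delta)\big).$$

The term $\log\kappa$ in Theorem 3 comes from the initial run of ramps, whose length starts at about $\epsilon/L$ when the gradient is of order $\epsilon$. The next theorem shows that such an initial phase is unavoidable. Write $u$ for the first coordinate of $w$.

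**Theorem 9.** *Let $K\ge C$, $G\ge C\epsilon$ and $8\epsilon/L\le r\le\Delta/(4\epsilon)$. There is an instance with $F(w)=-2\epsilon u$ for $u\le r$ on which every $(\epsilon,\delta)$-monotone method makes, in expectation,*
$$\Omega\big(N\log(1/\delta)\log(Lr/\epsilon)\big)$$
*queries before its first point with $|u|>r$.*

For $\kappa\ge8$, the choice $r=\sqrt{\epsilon/\rho}$ gives $\Omega(N\log(1/\delta)\log\kappa)$.

*Proof of Theorem 7.* We use only two coordinates, $(u,v)$. The objective is a winding valley. We first show that a monotone method can skip very little of the valley. We then show that it must learn a typical bend with error probability $O(\delta/K)$.

*The instances.* Let $S$ be an integer and $U=6S$. Fix smooth functions with the following properties, whose first three derivatives are bounded by absolute constants.

- $B$ is supported in $[0,3]$ and equals $1$ on $[1,2]$.
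- $D(u)=u$ for $u\le U$, $0\le D'\le1$, and $D$ is constant on $[U+1,\infty)$.
- $W\ge0$ vanishes on $(-\infty,0]$, and $W(t)\ge30t$ for $t\ge1/2$.

Draw $\varphi_0,\dots,\varphi_{2S-1}$ independently and uniformly from $\{0,2\pi/3,4\pi/3\}$. For $a\in[0,U]$, define
$$\psi(u)=\sum_i\varphi_iB(u-3i),\qquad\Phi(u,v)=-D(u)+5\cos(v-\psi(u)),\qquad\Phi_a=\Phi+W(u-a).$$
The first three derivatives of $\Phi$ and $\Phi_a$ are bounded by absolute constants, and both functions have initial gap at most $U+11$. For $u\le U$ we have $\partial_u\Phi+\psi'\partial_v\Phi=-1$. So in that region $\|\nabla\Phi\|\ge c_1$ for an absolute constant $c_1>0$.

Set $F(w)=(2\epsilon\ell/c_1)\,\Phi(w/\ell)$, where $\ell$ is a large constant times $\max\{\epsilon/L,\sqrt{\epsilon/\rho}\}$. Rescale $\Phi_a$ in the same way. With a suitable $S=\Theta(K)$, all these functions satisfy our assumptions, and their gradient norms are at most some $c_2=\Theta(\epsilon)$. We continue to describe points in the unscaled coordinates. On $\Phi$, a successful output must have $u>U$.

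Let $\eta=(6c_2/G)^q\le1$. The oracle returns
$$\frac\chi\eta\big(\nabla F(w)+\xi\big),$$
where $\chi$ is Bernoulli$(\eta)$ and $\xi\in\mathbb R^2$ is independent with density proportional to $e^{-\|\xi\|/c_2}$. This is unbiased. Since $\mathbb E\|\xi\|^2=6c_2^2$, its $p$th moment is at most $\eta^{1-p}(\sqrt7c_2)^p\le(G/2)^p$. Hence both the centered and the uncentered moment bounds hold. A zero response is equally likely under all instances. A nonzero response has likelihood ratio at most $e^2$ between any two of them.

*Long jumps are rare.* Run a monotone method with budget $T$ on $\Phi$, and regard the output as its last point. Whenever a point has first coordinate $u^+$ exceeding the previous maximum $u^-$, call the interval $[u^-,u^+]$ a *jump*. A jump is *long* if its length is at least $1$. Let $Z$ be the length of the part of $[0,U]$ covered by long jumps.

Suppose that $a$ lies in the first half of a long jump. Run the method on $\Phi_a$ with the same randomness. Since $\Phi_a=\Phi$ for $u\le a$, it selects the same points up to and including the one that ends the jump. Between the two points that define the jump, $\Phi_a$ increases by at least
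$$-(u^+-u^-)-10+15(u^+-u^-)>0,$$
so the method fails on $\Phi_a$. Each fixed $a$ therefore lies in the first half of a long jump with probability at most $\delta$. Within $[0,U]$, these first halves have total length at least $Z/2$. Integrating over $a$ gives $\mathbb EZ\le2\delta U=12\delta S$.

*Each bend carries a risk.* For $0\le l<S$, let slab $l$ be the region $6l\le u<6l+6$. Call it *good* if, for both $i=2l$ and $i=2l+1$, the first point with $u\ge3i+1$ exists and has $u\le3i+2$. Denote these two points by $P_l$ and $P_l'$; they occur in this order. If the run passes $U$, then each slab that is not good contributes at least $1$ to $Z$.

Condition on the transcript, which consists of the method's random seed and all the responses. A response in slab $l$ depends on the angles only through $(\varphi_{2l},\varphi_{2l+1})$, and responses outside the slabs do not depend on them. So these pairs are independent under the posterior. If slab $l$ produced $M_l$ nonzero responses, then each of the nine values of its pair has posterior probability at least $e^{-2M_l}/9$.

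In a good slab, one of the nine values makes the cosine at most $-\frac12$ at $P_l$ and at least $\frac12$ at $P'_l$. For that value, $\Phi(P'_l)-\Phi(P_l)\ge-4+5>0$, and the method has failed.

With probability at least $1-\delta-24\delta-\frac14\ge\frac12$, the run passes $U$, has $Z\le S/2$, and has $\sum_lM_l\le4\eta T$. These events are determined by the transcript. When they hold, at least $S/4$ good slabs have $M_l\le16\eta T/S$. Therefore
$$\delta\ge\frac12\Big(1-\exp\Big(-\frac S{36}e^{-32\eta T/S}\Big)\Big).$$
Since $-\log(1-2\delta)\le3\delta$, we conclude that
$$T\ge\frac S{32\eta}\log\frac S{108\delta}=\Omega\big(KN\log(K/\delta)\big).\qquad∎$$

*Proof of Theorem 9.* Let $F_0$ equal $-2\epsilon u$ for $u\le r$, and let it level off smoothly over a further distance of order $\max\{\epsilon/L,\sqrt{\epsilon/\rho}\}$. It satisfies our assumptions because $2\epsilon r\le\Delta/2$ and $K\ge C$.

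Let $\mathcal L$ be the set of numbers $L,L/2,L/4,\dots$ that are at least $4\epsilon/r$, so that $|\mathcal L|=\Omega(\log(Lr/\epsilon))$. For $\lambda\in\mathcal L$, let $F_\lambda=-2\epsilon u+\lambda u^2/2$. This function also satisfies our assumptions, and $F_\lambda>F_\lambda(0)$ whenever $\lambda|u|>4\epsilon$.

Let $\eta=(10\epsilon/G)^q$. Let $\chi$ be Bernoulli$(\eta)$, and let $\xi$ be an independent Laplace variable of scale $\epsilon$. The oracles act in the first coordinate only. For $F_0$, the response is $F_0'(u)+\chi\xi/\eta$. For $F_\lambda$, it is $-2\epsilon+\chi(\lambda u+\xi)/\eta$ if $\lambda|u|\le4\epsilon$, and the exact derivative otherwise. These oracles are unbiased, and their noise has $L_p$ norm at most $10\epsilon\eta^{-1/q}=G$.

Let $\tau_\lambda$ be the index of the first point with $\lambda|u|>4\epsilon$, or $\infty$ if there is none. It is finite with probability at least $1-\delta$ under $F_0$, and with probability at most $\delta$ under $F_\lambda$. Before $\tau_\lambda$, the KL divergence between the two responses at $u_t$ is at most $\eta\lambda|u_t|/\epsilon$. The chain rule and data processing, applied to the stopped transcript, give
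$$\frac\eta\epsilon\,\mathbb E_0\sum_{\text{queries }t<\tau_\lambda}\lambda|u_t|\ \ge\ (1-2\delta)\log\frac{1-\delta}\delta\ \ge\ \frac12\log\frac1\delta .$$

Now sum over $\lambda\in\mathcal L$. For a fixed query $t$, the terms $\lambda|u_t|$ that appear belong to a geometric sequence and are each at most $4\epsilon$, so they total at most $8\epsilon$. Only queries made before the first point with $|u|>r$ appear. Their expected number is thus at least $|\mathcal L|\log(1/\delta)/(16\eta)$. ∎

## 4 Conclusion

Second-order smoothness can be exploited without ever sampling at a worse point than the previous one. For $p<2$, the optimal monotone complexity exceeds the best known unrestricted rate at constant confidence by a single logarithmic factor, and every monotone method has a warm-up phase.

For $p=2$ we have determined the exponent, but a subpolynomial gap remains between Theorems 3 and 7. Our solver uses the Euclidean structure, so Theorem 3 does not cover the Banach spaces treated in [6]. Its constants are also very large, and finding a practical method with the same guarantee remains open.

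## A A Linear Solver with Low Price

Here we prove Lemma 5. Put
$$\gamma_j=(k^2+1)^j\gamma,\qquad\omega=\sqrt{k/(16n)}\ge1,\qquad s_j=\omega^js.$$
We define $\mathrm{Solve}(b,s)=\mathrm{Solve}_0(b)$ by the following recursion. A certificate from any test ends all the calls and is returned.

> **Algorithm 2: $\mathrm{Solve}_j(b)$**
>
> If $\gamma_j\ge L/\alpha$, **return** $b/\gamma_j$. Otherwise set $c=b$ and $y=0$, and repeat the following round $n$ times, stopping early if $c=0$.
>
> 1. Set $y_0=v_0=h_0=0$ and $\beta=60k^2\|c\|$.
> 2. For $t=0,\dots,8k-1$:
>    - set $y_{t+1}=\mathrm{Solve}_{j+1}\big(c+k^2\gamma_j(y_t+v_t)\big)$ and $v_{t+1}=y_{t+1}-y_t$;
>    - set $h_{t+1}=c+k^2\gamma_j(v_t-v_{t+1})-\gamma_jy_{t+1}$;
>    - run $\mathrm{Test}(y_{t+1},h_{t+1},\beta)$ and $\mathrm{Test}(v_{t+1},h_{t+1}-h_t,\beta)$.
> 3. Set $\bar y=\frac1{8k}\sum_{t=1}^{8k}y_t$, $\ \zeta=s_j/(5\|c\|)$, and $h=\zeta^{-1}\,\mathrm{Probe}(\zeta\bar y,\ s_j,\ \alpha s_j/20)$.
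> 4. Update $y\leftarrow y+\bar y$ and $c\leftarrow c-\gamma_j\bar y-h$.
>
> **Return** $y$.

*Proof of Lemma 5.* We show by downward induction on $j$ that all tests and probes are legal and that, unless a certificate is found,
$$\|(H+\gamma_jI)y-b\|\le\alpha\|b\|,\qquad\gamma_j\|y\|\le6\|b\|.\tag{9}$$
If $\gamma_j\ge L/\alpha$, this follows from $\|H\|\le L$. Otherwise, assume the claim at level $j+1$.

*One round.* By rescaling, we may take $\gamma_j=\|c\|=1$. Then $\gamma_{j+1}=k^2+1$ and $\gamma\le1$. Write $\xi_t=Hy_t-h_t$. We claim that, as long as all tests pass,
$$\|y_t\|\le3,\qquad\|v_t\|\le2/k,\qquad\|\xi_t\|\le4k^2\alpha,\qquad\|Hy_t\|\le30k^2.\tag{10}$$

This holds for $t=0$. Suppose that it holds up to $t$. The argument of the next recursive call has norm at most $1+3k^2+2k\le4k^2$, and the residual of that call is exactly $\xi_{t+1}$. So (9) at level $j+1$ gives
$$\|\xi_{t+1}\|\le4k^2\alpha,\qquad\|y_{t+1}\|\le24,\qquad\|Hy_{t+1}\|\le(7+\alpha)\,4k^2\le30k^2.$$
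Hence $\|v_{t+1}\|\le27$ and $\|Hv_{t+1}\|\le60k^2$. Since $8k^2\alpha\le m\beta$, both tests satisfy (2). If they pass, then (4) gives
$$\langle y_{t+1},Hy_{t+1}\rangle\ge-4860k^{-2},\qquad\langle v_{t+1},Hv_{t+1}\rangle\ge-4860k^{-2}.$$

Define
$$\phi(y)=\tfrac12\langle y,(H+I)y\rangle-\langle c,y\rangle,\qquad E_t=\phi(y_t)+\tfrac{k^2}2\|v_t\|^2 .$$
By the definition of $h_{t+1}$,
$$\nabla\phi(y_{t+1})=k^2(v_t-v_{t+1})+\xi_{t+1}.\tag{11}$$
Since $\phi$ is quadratic,
$$\phi(y_{t+1})-\phi(y_t)=\langle\nabla\phi(y_{t+1}),v_{t+1}\rangle-\tfrac12\langle v_{t+1},(H+I)v_{t+1}\rangle .$$
Also $\langle v_t-v_{t+1},v_{t+1}\rangle\le\frac12\|v_t\|^2-\frac12\|v_{t+1}\|^2$. Combining these,
$$E_{t+1}-E_t\le\langle\xi_{t+1},v_{t+1}\rangle-\tfrac12\langle v_{t+1},Hv_{t+1}\rangle\le2500k^{-2}.$$
The same bound holds at all earlier steps and $E_0=0$, so $E_{t+1}\le20000/k\le1$. Completing the square,
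$$(\|y_{t+1}\|-1)^2+k^2\|v_{t+1}\|^2\le1+2E_{t+1}-\langle y_{t+1},Hy_{t+1}\rangle\le4.$$
This proves (10) for $t+1$.

Now average (11) over the round. The velocities telescope, so
$$\|(H+I)\bar y-c\|\le\frac{k^2\|v_{8k}\|}{8k}+4k^2\alpha\le\frac13.$$
Undoing the rescaling, we have shown that
$$\|(H+\gamma_jI)\bar y-c\|\le\|c\|/3,\qquad\gamma_j\|\bar y\|\le3\|c\|,\qquad\|H\bar y\|\le5\|c\|.$$

*All rounds.* The probe in step 3 is legal, because $\|H\zeta\bar y\|\le s_j$ and $\alpha s_j/20\ge\alpha^2\epsilon/40\ge8\nu$. It gives $\|h-H\bar y\|\le\alpha\|c\|/4$. So each round at least halves $\|c\|$, and the values of $\|c\|$ at the starts of the rounds sum to at most $2\|b\|$. This gives $\gamma_j\|y\|\le6\|b\|$. For the residual,
$$\|(H+\gamma_jI)y-b\|\le\|c_{\rm final}\|+\sum_{\rm rounds}\|h-H\bar y\|\le\big(2^{-n}+\alpha/2\big)\|b\|\le\alpha\|b\|.$$
This proves (9).

*Price and cost.* Each call makes at most $A=8kn$ recursive calls, so level $j$ makes at most $nA^j$ probes in total. Since $s\le\Gamma$, each of them has price at most
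$$(2\Gamma+s_j)\frac{s_j}{\gamma_j}\le\frac{3\Gamma s}\gamma\Big(\frac{\omega^2}{k^2}\Big)^j .$$
As $A\omega^2/k^2=\frac12$, the total price is at most $6n\Gamma s/\gamma=384nsR$.

Probes occur only at levels with
$$k^{2j}<\frac L{\alpha\gamma}\le\frac{64L\bar R}{\alpha\epsilon}\le\kappa .$$
Since $A\le k^2$, there are at most $2nL/(\alpha\gamma)$ probes. Finally, summing over these levels,
$$\sum_i\sigma_i^{-q}\le n\Big(\frac{20}{\alpha s}\Big)^q\sum_j\big(A\omega^{-q}\big)^j\le k^{O(1)}\Lambda s^{-q}.\qquad∎$$

## B Measuring a Gradient

*Proof of Lemma 1.* Let $\xi_1,\dots,\xi_B$ be the errors in $B$ queries at $w$. By symmetrization and Jensen's inequality,
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le2^p\,\mathbb E\Big(\sum_i\|\xi_i\|^2\Big)^{p/2}\le4BG^p.$$
By Markov's inequality, some $B=O(1+(G/s)^q)$ makes the batch average lie within $s/3$ of $\nabla F(w)$ with probability at least $3/4$.

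Take $\lceil8\log(1/\delta')\rceil$ independent batch averages. By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of them are within $s/3$ of $\nabla F(w)$. On this event, some average is within $2s/3$ of more than half of the averages. Return any average with that property. The two majorities intersect, so it is within $s$ of $\nabla F(w)$. ∎
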